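# Topology Switching Can Backfire: How Many Switches Reveal a Secret Consensus Network to a Stealthy Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether topology switching, a standard defense against the zero-dynamics attack (ZDA), hides a multi-agent system from an attacker or reveals it. We consider a noise-free, undirected, second-order consensus network of $n$ agents. The attacker knows the switching signal, but neither the coupling weights nor the initial condition. It eavesdrops on $p$ agents, including the monitored and misbehaving ones, and injects control inputs with an arbitrarily small positive delay.

We first show that switching can supply the model that the attacker lacks. On any connected graph with generic weights and state, one switch known to involve a single link determines the transfer matrix among the eavesdropped agents. If misbehaving agents outnumber monitored ones, undetectable attacks of any size follow. In contrast, when $n\ge(p+1)^2$, a fixed topology with random weights detects every attack with probability one, both on the complete graph and on a graph with $O(pn)$ links.

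We then prove a square-root law for two generically weighted complete graphs that alternate periodically, with $n\ge11$. After $q$ switches, every attack is still detected almost surely if $(q+3)^2+\frac12(p+2)^2\le n$, whereas the transfer matrices are determined if $(q-2)^2+\frac12(p-2)^2\ge n$. We also give switching strategies on complete graphs that remain secure forever.

## I. Introduction

Consensus protocols coordinate vehicles, generators and sensors through local interactions. Since only a few agents can usually be monitored, an attacker who knows the dynamics may drive the others off course while leaving the monitored outputs unchanged [2]. The ZDA is the best-known attack of this kind.

One response is to change the dynamics. Teixeira et al. [3] showed that modifying a system can reveal a ZDA. Topology switching implements this idea in networks [4]–[6], and moving target defense does so through secret random parameters [7]. Mao et al. [1] considered an attacker who knows about the defense, reads the monitored outputs, and adapts. They designed periodic switching that detects intermittent and cooperative ZDAs while keeping the initial condition private.

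In [1], the attacker is assumed to infer each new topology after a non-negligible time. Existing inference results do not say how long this takes, or whether it is possible. Exact reconstruction in [8] uses the states of all agents. The methods of [9], [10] use known inputs, and probing a monitored network raises an alarm. Keeping the topology unidentifiable, as in [11], does not by itself give security either, because a stealthy attack needs only a transfer matrix.

In this paper, we address the underlying question: when can an eavesdropper learn enough to attack without being detected, and does switching delay that moment or hasten it? A free response reveals the eigenvalues and the observed parts of the eigenvectors, but not their scales. We show that these scales act as a secret key, and that each switch gives the attacker equations for the key.

The contributions are as follows. They concern generic weights and initial conditions, and exact measurements unless stated otherwise.

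- One switch, known to involve a single link, reveals the transfer matrices, even if only one agent is observed (Theorem 1). Periodic switching among generic weightings of any connected graph, with generic dwell times, reveals them within $n$ periods (Theorem 2).
- If $n$ is large compared with $p^2$, certain fixed, non-repeating or commuting topologies detect every attack almost surely (Theorem 3). Hence one switch can turn a secure network into an insecure one (Corollary 1).
- For two alternating complete graphs and fixed $p$, security is lost after $\sqrt n+O(1)$ switches (Theorem 4).
- A local version of Corollary 1 holds with a detection threshold, provided that the attacker's error bound is a sufficiently large multiple of that threshold (Proposition 2).

Several ingredients have precedents. Unscaled eigenvectors are familiar in output-only modal analysis, where scales are recovered by making *known* changes to a structure [12]. Here the changes are unknown and may occur at unobserved agents. Recovering norming constants from two spectra goes back to Borg [13]; see [14] for rank-one matrix updates. Our equation (5) is a frame-scaling equation [15], and the common similarity transformation in Theorem 2 parallels realization theory for switched systems [16].

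Sections II and III give the preliminaries and the problem formulation. Section IV studies the attacks and Section V their detectability. Section VI contains examples, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

Let $e_i$ be the $i$th unit vector, $\mathbf 1$ the all-ones vector, $\mathbb H=\mathbf 1^\perp\subset\mathbb R^n$, and $N=n-1$. For index sets $\mathbb A,\mathbb B$, the matrix $E_{\mathbb A}$ has columns $e_i$, $i\in\mathbb A$, and $[W]_{\mathbb A,\mathbb B}$ is a submatrix of $W$. We write $\partial=d/dt$. "Almost every" (a.e.) refers to Lebesgue measure, or to Haar measure for rotations.

A *topology* is the Laplacian $L$ of a connected undirected graph with weights $a_{ij}\ge0$. Its eigenvalues $\lambda$ and unit eigenvectors $\phi$ always mean those on $\mathbb H$, where $L$ is positive definite. A topology is *dense* if all weights $a_{ij}$, $i\neq j$, are positive. Dense topologies form an open set of symmetric operators on $\mathbb H$.

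### B. Control Protocol

We use the protocol and the velocity outputs of [1]:

$$
\dot x=v,\qquad \dot v=-v-L_{\sigma(t)}x+E_{\mathbb K}\,g,\qquad y=E_{\mathbb M}^\top v. \tag{1}
$$

Here $\mathbb K$ is the set of misbehaving agents, $\mathbb M$ is the set of monitored agents, and $g$ is the attack signal. The system starts at $t_0$. The switching signal $\sigma$ is right-continuous and has finitely many switching times $t_1<t_2<\cdots$ in each bounded interval. A *model* $\theta$ consists of the topologies and the initial condition.

## III. Problem Formulation

The sets $\mathbb K$ and $\mathbb M$ are nonempty and disjoint, and both lie in the set $\mathbb P$ of eavesdropped agents. Let $k=|\mathbb K|$ and $p=|\mathbb P|<n$. Results that involve only $\mathbb P$, namely Lemma 1 and Theorems 1 and 2, also hold for $p=1$.

**Assumption 1.** The attacker

1. knows $n$, the protocol, and $\sigma$, that is, the switching times and topology indices;
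2. does not know the weights or the initial condition;
3. observes the *record* $E_{\mathbb P}^\top v$, but cannot alter the monitored outputs;
4. chooses a locally bounded signal $g(t)$ by a measurable, possibly randomized policy from the record up to time $t-\Delta$, for some $\Delta>0$.

**Assumption 2.** The defender knows the model and raises an alarm whenever $y$ differs from its attack-free value. It does not know $\mathbb K$, $\mathbb P$ or the attack starting time.

**Remark 1.** The signal $g$ is added at the actuators, so the attacker does not read the weights stored in a misbehaving agent. Unlike the attacker of [1], it is not given the initial topology. Theorem 3 also covers an attacker who is given every topology except the one under attack.

### A. Exposure and Security

Under topology $r$, the transfer matrix from inputs to positions on $\mathbb P$ is

$$
G_r(s)=E_{\mathbb P}^\top\big((s^2+s)I+L_r\big)^{-1}E_{\mathbb P}. \tag{2}
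$$

**Definition 1.** A *candidate* at time $t_f$ is a model whose attack-free record on $[t_0,t_f]$ equals that of the true model. Topology $r$ is *exposed* at $t_f$ if all candidates have the same $G_r$ and the same spectrum of $L_r$.

Candidates may use any connected graphs, so exposure requires no knowledge of which links exist.

**Definition 2.** Let the model be drawn from any probability density on a given family, and let $t^*$ be the infimum of the essential support of $g$. Topology $r$ is *secure until* $t_f$ if, for every policy, the following holds with probability one: if $t^*<t_f$ and $\sigma(t^*)=r$, then an alarm occurs in $(t^*,t^*+\delta)$ for every $\delta>0$.

The policy may depend on the family and on the density.

### B. Privacy of the Transfer Matrix

Let $C:\mathbb R^p\to\mathbb H$ be the injective map with columns $e_i-\mathbf 1/n$, $i\in\mathbb P$. We use the condition

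$$
\text{each }L_r\text{ has distinct eigenvalues, and }C^\top\phi\ne0\text{ for each of its eigenvectors.} \tag{3}
$$

It is implied by the defense strategy against intermittent ZDA in [1]. It holds for a.e. weights on every connected graph, by Lemma 2 in Appendix A.

From now on, $x$ and $v$ denote the projections onto $\mathbb H$ of the attack-free state. Let $X_{rs}$ have as columns the vectors $x(t_j)$ and $v(t_j)$ at all switches between $r$ and $s$ before $t_f$.

**Lemma 1.** Assume (3). For a.e. initial condition, every candidate $(\tilde L_r,\tilde x,\tilde v)$ has the following form. For each topology active before $t_f$, there is an invertible operator $T_r$ on $\mathbb H$ with

$$
\tilde L_r=T_rL_rT_r^{-1},\qquad C^\top T_r=C^\top,\qquad(\tilde x,\tilde v)=(T_rx,T_rv), \tag{4}
$$

where the last identity holds on the closed dwell intervals of $r$. The operator $D_r=T_r^\top T_r$ is diagonal in the eigenbasis of $L_r$, and

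$$
C^\top D_r^{-1}C=C^\top C, \tag{5}
$$

$$
X_{rs}^\top D_rX_{rs}=X_{rs}^\top D_sX_{rs}. \tag{6}
$$

Moreover, $D_r$ and $\tilde G_r$ determine each other, and $\tilde G_r=G_r$ if and only if $D_r=I$.

*Proof:* See Appendix B.

**Remark 2.** The attacker thus lacks $N$ numbers per topology. Eavesdropping supplies $p(p+1)/2$ equations (5) for each topology, and $q$ switches between two topologies supply $q(2q+1)$ equations (6). This count suggests the square-root law. It does not prove it, since the system is nonlinear and the columns of $X_{rs}$ come from a single trajectory.

## IV. Stealthy Attack Model

### A. Attack on an Exposed Topology

The following standard consequence of the failure of left invertibility [2] explains why exposure matters.

**Proposition 1.** Suppose that $k>|\mathbb M|$ and that topology $r$ is exposed at $t_f$. In every open interval after $t_f+\Delta$ on which $r$ is active, the attacker can cause an arbitrarily large state deviation that vanishes outside that interval and leaves $y$ unchanged.

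*Proof:* See Appendix B.

These signals are not single exponentials, so they do not conflict with the detectability theorems of [1].

### B. Switching One Link

Suppose that the topology changes at $t_1$ from $L_1$ to

$$
L_2=L_1+w\,bb^\top,\qquad b=e_i-e_j,\quad w\ne0,
$$

and that

$$
b^\top\phi\neq0\quad\text{for every eigenvector }\phi\text{ of }L_1. \tag{7}
$$

The strategy against cooperative ZDA in [1] imposes (7) on pairs of monitored agents. Here $i$ and $j$ need not be observed. For any link of any connected graph, (7) holds for a.e. weights.

**Theorem 1.** Assume (3) and (7). Suppose the attacker knows that exactly one link changes, so that candidates are restricted accordingly, but knows neither the link nor $w$. For a.e. state at $t_1$, the record on any open interval containing $t_1$

1. exposes both topologies, and Algorithm 1 computes $G_1$ and $G_2$;
2. determines the input–output map on $\mathbb P$ under every switching signal between them;
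3. determines $w$ and, up to one overall sign, the trajectory $x_i-x_j$.

*Proof:* See Appendix C.

> **Algorithm 1: Inference From One Switch**
>
> 1. On each side of $t_1$, split the record into components $\psi_\lambda$ satisfying $(\partial^2+\partial)\psi_\lambda=-\lambda\psi_\lambda$. Discard $\lambda=0$. Let $\chi_1,\chi_2$ be the monic polynomials whose roots are the values found before and after $t_1$.
> 2. Set $\beta_\lambda=\psi_\lambda(t_1)$ and $\alpha_\lambda=-(\dot\psi_\lambda(t_1)+\psi_\lambda(t_1))/\lambda$.
> 3. Find polynomials $(F,H)\neq0$ of degree less than $N$ that solve the linear equations $F(\lambda)\beta_\lambda=H(\lambda)\alpha_\lambda$ for all $2N$ values of $\lambda$.
> 4. Set $W_\lambda=c\,|(\chi_1\chi_2)'(\lambda)|\,\alpha_\lambda\alpha_\lambda^\top/F(\lambda)^2$. Choose $c$ so that the traces over the roots of $\chi_1$ sum to $p(1-1/n)$.
> 5. Return $\displaystyle G_r(s)=\frac{\mathbf 1\mathbf 1^\top}{n(s^2+s)}+\sum_{\chi_r(\lambda)=0}\frac{W_\lambda}{s^2+s+\lambda}$.

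### C. Periodic Switching

We now drop all prior knowledge of how the topologies differ. Under (3), the minimal nonzero subspaces invariant under all topologies give an orthogonal decomposition of $\mathbb H$. Let $\Pi_1,\dots,\Pi_\mu$ be the corresponding projections.

**Theorem 2.** Consider a periodic sequence of topologies satisfying (3).

1. Suppose that the matrices $C^\top\Pi_jC$ are linearly independent. For a.e. dwell times and initial condition, all topologies are exposed after $n$ periods, and the switched input–output map on $\mathbb P$ is determined.
2. If these matrices are dependent and the topologies are dense, then no topology is ever exposed.

For a.e. choice of two or more weightings of any connected graph, $\mu=1$, so the first case applies to every $\mathbb P$.

*Proof:* See Appendix D.

## V. Detectability of Stealthy Attacks

### A. Strategies That Remain Secure

Define

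$$
h=\tfrac12p(p+1)+k.
$$

> **Defense Strategies Against Eavesdropping**
>
> **(S1) Limited reuse.** All topologies are dense. The number $q$ of switches into or out of topology $r$ before $t_f$ satisfies $q(2q+1)+h\le n-1$.
>
> **(S2) Commuting topologies.** Finitely many dense topologies share an eigenbasis, and $h\le n-1$.
>
> **(S3) Sparse fixed topology.** There is no switching, and $n\ge(p+1)^2$. There are $p+2$ hubs, at least one of them monitored. The links are all pairs that contain a hub.

In (S1) and (S3), the weights and the initial condition have a joint density. In (S2), the common eigenbasis, the eigenvalues and the initial condition do. The graph in (S3) has fewer than $(p+2)n$ links and may be public.

**Theorem 3.** Under (S1), topology $r$ is secure until $t_f$, even if the attacker is given all other topologies used before $t_f$. Under (S2), with any switching signal, and under (S3), every topology is secure for all time.

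*Proof:* See Appendix E.

In particular, a fixed dense topology is secure forever if $h\le n-1$. So is a sequence of dense topologies that never repeats, if $h+3\le n-1$. Theorems 1 and 3, Lemma 2 and Proposition 1 give the following reversal.

**Corollary 1.** Let $k>|\mathbb M|$. Consider a fixed dense topology with $h\le n-1$, or the topology (S3), with the model drawn from a density. Without switching, every attack is detected almost surely. If the defender switches off one link, and the attacker knows that a single link changed, then almost surely the attacker can cause arbitrarily large deviations without any alarm.

### B. The Square-Root Law

We next determine how long a secret pair of topologies can be reused.

**Theorem 4.** Let $n\ge11$, and let two dense topologies alternate with arbitrary fixed dwell times $\tau_1,\tau_2>0$. Let $q$ be the number of switches before $t_f$.

1. Both topologies are secure until $t_f$ if
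$$
(q+3)^2+\tfrac12(p+2)^2\le n. \tag{8}
$$
2. For a.e. model, every topology that has been active is exposed at $t_f$ if
$$
(q-2)^2+\tfrac12(p-2)^2\ge n. \tag{9}
$$

*Proof:* See Appendix F.

**Remark 3.** Up to bounded shifts of $q$ and $p$, the boundary is $q^2+p^2/2=n$. Security is therefore lost after about $\sqrt n$ switches, or with about $\sqrt{2n}$ eavesdropped agents. The dwell times do not appear, so faster switching shortens the secure period.

### C. Thresholds and Measurement Errors

Fix a horizon $t_f$ and a budget $\|g\|_\infty\le1$. Suppose that an alarm requires an output deviation above $\varepsilon\in(0,1]$, and that the record has an unknown error of magnitude at most $\eta>0$. The attacker knows that the model lies in a ball $\mathcal U$. Let $\mathrm{Imp}(\varepsilon,\eta)$ be the supremum of the peak position deviations that a deterministic policy can guarantee without an alarm, for all models in $\mathcal U$ and all such errors.

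**Proposition 2.** Consider the networks of Corollary 1, with the switch, if any, before $t_f-\Delta$. For a.e. center and every sufficiently small radius of $\mathcal U$, there are $c,c'>0$, independent of $\varepsilon$ and $\eta$, such that

1. without switching, $\mathrm{Imp}(\varepsilon,\eta)\le c\sqrt\varepsilon$ whenever $\eta\ge c\varepsilon$;
2. with the switch, $\mathrm{Imp}(\varepsilon,\eta)\ge c'\min\{1,\varepsilon/\eta\}$.

*Proof:* See Appendix G.

Thus, as $\eta=c\varepsilon\to0$, the impact vanishes for the fixed network but not for the switched one. The constants depend on the model and the horizon. We do not estimate them, and the inference may be badly conditioned for large $n$.

## VI. Examples

### A. Inference From One Switch

Consider the path $1$–$2$–$3$ with $a_{12}=5$, and let $a_{23}$ change from $5$ to $8$. Only agent 1 is observed. At the switch, the positions are $(0,0,1)$ and the velocities are $(0,1,0)$. The eigenvalues are $5,15$ before the switch and $6,20$ after it. Algorithm 1 finds $F(\lambda)=\lambda-10$, $H(\lambda)=5-\lambda$ and $c=1/3$.

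| $\lambda$ | $5$ | $15$ | $6$ | $20$ |
|---|---|---|---|---|
| $\alpha_\lambda$ | $-1/2$ | $1/6$ | $-10/21$ | $1/7$ |
| $\beta_\lambda$ | $0$ | $-1/3$ | $-5/42$ | $-3/14$ |
| $W_\lambda$ | $1/2$ | $1/6$ | $25/42$ | $1/14$ |

As required, the last row lists the squared first entries of the normalized eigenvectors $(1,0,-1)$, $(1,-2,1)$, $(5,-1,-4)$ and $(1,-3,2)$.

### B. Lifetime of a Secret Network

Take $n=100$, one monitored agent, two misbehaving agents, and $p=3$. A fixed dense topology is secure forever. Two alternating dense topologies are secure through six switches and exposed by the twelfth. A known single-link switch exposes the network at once.

### C. Comparison with Existing Works

**Table I. Information used and conclusions obtained**

| Reference | Information used | Conclusion |
|---|---|---|
| [1] | Topologies, assumed inferable | Detection of two ZDA variants |
| [8] | States of all agents | Topology reconstruction |
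| [9] | Known inputs and partial outputs | Topology up to ambiguities |
| [10] | Experiments with known inputs | Data-driven stealthy attacks |
| [12] | Outputs and known mass changes | Eigenvector scales |
| This paper | One free response of $p$ agents | Conditions for exposure and for almost-sure detection |

## VII. Conclusion

We have shown that switching a secret undirected consensus network can give an eavesdropper the model needed for a stealthy attack. Generically, one known single-link switch suffices, and two alternating dense topologies last for $\sqrt n+O(1)$ switches when $p$ is fixed. Suitable fixed, non-repeating and commuting topologies remain secure.

The exact lifetime for sparse graphs and longer periodic sequences remains open, as does the dependence of the constants in Proposition 2 on $n$.

## Appendix A: Auxiliary Lemmas

Fix a monitored agent $m$, chosen to be a hub under (S3). In arguments about dense topologies, we let each $L_r$ range over all positive definite operators on $\mathbb H$. We use three elementary facts.

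- **(F1)** A real-analytic matrix function on a connected analytic manifold has its maximal rank a.e.
- **(F2)** For orthogonal $O$, replacing $C$ by $OC$ is equivalent to replacing each $L_r$ by $O^\top L_rO$ and $(x,v)$ by $(O^\top x,O^\top v)$. This preserves Lebesgue measure. Hence an example may use any $C$ with the correct Gram matrix. Also, by Fubini's theorem, if for a.e. model a property holds with $OC$ for a.e. $O$ in a compact group of rotations, then it holds with $C$ for a.e. model.
- **(F3)** If $Y$ is injective and $Y^\top Z$ is skew-symmetric, then $\Omega Y=Z$ for some skew-symmetric $\Omega$. With $P=(Y^\top Y)^{-1}Y^\top$, take $\Omega=ZP-P^\top Z^\top-P^\top Y^\top ZP$.

When applying (F1) to operators diagonal in the eigenbasis of $L_r$, we write them as polynomials in $L_r$ of degree less than $N$.

Let $\mathcal F(\theta)$ list the derivatives of order less than $4n$ of the attack-free record at the start of each dwell interval before $t_f$. This map is analytic. On a dwell interval, the difference of two records satisfies a monic linear differential equation of order $4n$. So two models have the same record exactly when they have the same $\mathcal F$.

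**Lemma 2.** Fix a connected graph, an agent $a$ and a link $ij$. For a.e. weights, the eigenvalues are distinct and every eigenvector satisfies $\phi_a\ne0$ and $\phi_i\neq\phi_j$.

*Proof:* The claims say that $e_a-\mathbf 1/n$ and $e_i-e_j$ are cyclic vectors. By (F1), it suffices to verify each on one weighted spanning tree. Grow the tree from $a$, or from $ij$, by attaching leaves with sufficiently small weights.

At each step, the old eigenpairs are only slightly perturbed. One new small eigenvalue $\lambda>0$ appears, and its eigenvector is close to a nonzero constant on the old vertices. Thus $\phi_a\ne0$. For the second claim, sum $L\phi=\lambda\phi$ over the side $\mathbb A$ of $ij$ that does not contain the new leaf. This gives $\pm a_{ij}(\phi_i-\phi_j)=\lambda\sum_{u\in\mathbb A}\phi_u\ne0$. ∎

The vector $b$ is cyclic for $L$ if and only if it is cyclic for $L+wbb^\top$. So Lemma 2 also gives (7) for a link that is being switched on.

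**Lemma 3.** Let $A:\mathbb R^f\to\mathbb E$ be injective, where $\mathbb E$ is a Euclidean space of dimension $d$.

1. There is an orthonormal basis for which $S\mapsto A^\top SA$, on diagonal operators $S$, has rank $\min\{d,f(f+1)/2\}$.
2. If $f=p$ and $d\ge h$, there is an orthonormal basis such that, for every diagonal $L$ with distinct eigenvalues,
$$
S\mapsto\big(A^\top SA,\ [A^\top LSA]_{m,\mathbb K}\big) \tag{10}
$$
maps the diagonal operators onto all pairs of a symmetric matrix and a vector in $\mathbb R^k$.

*Proof:* A list $\zeta_1,\dots,\zeta_d$ equals $(A^\top\phi_l)$ for some orthonormal basis exactly when $\sum\zeta_l\zeta_l^\top=A^\top A$. Take the first $d$ terms of the list consisting of the $e_i$, then the $e_i+e_j$ with $i<j$, then zeros. Apply an invertible linear map to obtain the required sum. This proves part 1.

For part 2, start from such a list of length $p(p+1)/2$. Its outer products span the symmetric matrices, so $k$ terms have independent rows $[\zeta\zeta^\top]_{m,\mathbb K}$. Replace each of these terms by two copies of $\zeta/\sqrt2$, and pad with zeros. The operator with entries $1,-1$ on two such copies is mapped to $\big(0,\frac12(\lambda-\lambda')[\zeta\zeta^\top]_{m,\mathbb K}\big)$, where $\lambda\ne\lambda'$. The first component of (10) is still onto, so (10) is onto. ∎

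**Lemma 4.** Let $\mathcal F,\mathcal G$ be analytic maps on a connected open subset of a Euclidean space. Suppose that, for a.e. $\theta$, $\mathcal G$ is constant near $\theta$ on the fiber of $\mathcal F$ through $\theta$. Then, for a.e. $\theta$, $\mathcal G$ takes countably many values on that whole fiber.

*Proof:* Let $\rho$ be the maximal rank of $d\mathcal F$. By the constant rank theorem and the hypothesis, $d(\mathcal F,\mathcal G)$ has rank $\rho$ a.e., and hence rank at most $\rho$ everywhere. So $\ker d\mathcal F\subseteq\ker d\mathcal G$ wherever $d\mathcal F$ has rank $\rho$.

For a smooth map, the image of the set where the rank is below $\rho$ has zero $\rho$-dimensional Hausdorff measure [17, Theorem 3.4.3]. By the constant rank theorem, the preimage of this image is null. Every other fiber is a manifold with countably many components, and $\mathcal G$ is constant on each. ∎

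**Lemma 5.** For each $r$, let $S_r$ be symmetric and commute with $L_r$, and let $\Omega_r$ be skew-symmetric with $\Omega_rC=S_rC$. Put $V_r=S_r+\Omega_r$, and suppose that $V_rX_{rs}=V_sX_{rs}$ for all $r,s$. Then the variation

$$
\delta L_r=\Omega_rL_r-L_r\Omega_r,\qquad\delta x(t_0)=V_{\sigma(t_0)}x(t_0),\qquad\delta v(t_0)=V_{\sigma(t_0)}v(t_0)
$$

lies in $\ker d\mathcal F$, and $[\delta L_r]_{\mathbb P,\mathbb P}=-2C^\top L_rS_rC$.

*Proof:* We have $\delta L_r=V_rL_r-L_rV_r$. Hence $(V_{\sigma(t)}x,V_{\sigma(t)}v)$ solves the linearized dynamics on each dwell interval, and it is continuous at the switches. Since $V_r^\top C=0$, the record does not vary. Finally, $V_rC=2S_rC$ gives $C^\top\delta L_rC=-2C^\top L_rS_rC$. ∎

**Lemma 6.** Suppose that, for a.e. model in a family, the variations within the family that lie in $\ker d\mathcal F$ give $[\delta L_r]_{m,\mathbb K}$ every value in $\mathbb R^k$. Then topology $r$ is secure until $t_f$. Topologies disclosed to the attacker are treated by appending them to $\mathcal F$.

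*Proof:* Let $\mathcal I$ be convolution with $1-e^{-t}$. Under a fixed topology $L$, the position deviation caused by $g$ is

$$
\sum_{j\ge0}(-L)^jE_{\mathbb K}\,\mathcal I^{j+1}g. \tag{11}
$$

Put $u=\mathcal I^2g$. Since $m\notin\mathbb K$, the $m$th component of (11) is

$$
-[L]_{m,\mathbb K}\,u+\vartheta_L*u \tag{12}
$$

for a continuous kernel $\vartheta_L$.

Suppose that one signal $g$ raises no alarm just after $t^*$ under $k$ topologies with independent rows $[L]_{m,\mathbb K}$. Stacking (12) gives a homogeneous Volterra equation of the second kind. Thus $u=0$, and so $g=0$, just after $t^*$. This contradicts the definition of $t^*$. Hence the rows for which a given $g$ escapes immediate detection lie in a hyperplane.

Fix the policy and its random seed. Because of the delay, if $t^*<t_f$, then $t^*$ and the values of $g$ just after $t^*$ depend only on $\mathcal F(\theta)$. Near a.e. model, the constant rank theorem and the hypothesis give coordinates $(\theta_1,\theta_2,\theta_3)$ in which $\mathcal F$ depends only on $\theta_1$, and $\theta_2=[L_r]_{m,\mathbb K}$. For each $\theta_1$, escaping detection confines $\theta_2$ to a hyperplane. By Fubini's theorem, this event has measure zero. ∎

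## Appendix B: Proofs of Lemma 1 and Proposition 1

*1) Lemma 1.* On a dwell interval of $r$, the record is the sum of a multiple of $e^{-t}\mathbf 1$ and the terms $C^\top\phi\,\phi^\top v(t)$. These are eigenfunctions of $\partial^2+\partial$, with the distinct eigenvalues $0$ and $-\lambda$.

The flow is invertible. So, by (3), for a.e. initial condition all $N$ terms are nonzero on the first dwell interval of $r$. Hence $\tilde L_r$ has the same eigenvalues as $L_r$, and

$$
C^\top\tilde\phi\;\tilde\phi^\top\tilde v=C^\top\phi\;\phi^\top v
$$

on every dwell interval of $r$.

The first interval gives $\gamma_\lambda\neq0$ with $\gamma_\lambda C^\top\tilde\phi=C^\top\phi$. Then $\tilde\phi^\top\tilde v=\gamma_\lambda\phi^\top v$ on all of these intervals. The same holds for positions, because $\lambda\phi^\top x=-\phi^\top(\dot v+v)$. Setting $T_r\phi=\gamma_\lambda\tilde\phi$ gives (4) and $D_r\phi=\gamma_\lambda^2\phi$.

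Continuity of the state gives $T_rX_{rs}=T_sX_{rs}$, and hence (6). Since $T_r^\top C=C$, we have $T_r^{-1}C=D_r^{-1}C$. Therefore

$$
C^\top\tilde L_r^jC=C^\top L_r^jD_r^{-1}C=\sum_\lambda\lambda^j\gamma_\lambda^{-2}\,C^\top\phi\phi^\top C. \tag{13}
$$

The case $j=0$ is (5). By (3) and the Vandermonde determinant, the matrices (13) with $j<N$ determine $D_r^{-1}$ linearly. The matrices (13) and $\tilde G_r$ determine each other, which proves the last claim. The argument applies to arbitrary positive definite operators. ∎

*2) Proposition 1.* The attacker knows $G_r$ and $\omega(s)=\det((s^2+s)I+L_r)$. Since $k>|\mathbb M|$, Cramer's rule gives a polynomial vector $u\ne0$, of degree at most $2n|\mathbb M|$, with $[G_r]_{\mathbb M,\mathbb K}u=0$. Choose a smooth $\varphi\neq0$ with compact support in the given interval, and inject

$$
g=\omega(\partial)u(\partial)\varphi. \tag{14}
$$

The position deviation is $\operatorname{adj}((\partial^2+\partial)I+L_r)E_{\mathbb K}u(\partial)\varphi$. It is supported in the interval and vanishes on $\mathbb M$. No nonzero constant-coefficient operator annihilates $\varphi$, so $g$ and the deviation are nonzero. Scaling $\varphi$ completes the proof. ∎

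## Appendix C: Proof of Theorem 1

Work on $\mathbb H$, and put $\chi_r(z)=\det(zI-L_r)$. For $u\in\mathbb H$, define

$$
F_u(z)=b^\top\operatorname{adj}(zI-L_1)u=-\det\begin{bmatrix}zI-L_1&u\\ b^\top&0\end{bmatrix}.
$$

Row operations show that $F_u$ is unchanged if $L_1$ is replaced by $L_2$. Thus, for every eigenpair of either topology,

$$
F_u(\lambda)=\chi_r'(\lambda)(b^\top\phi)(\phi^\top u). \tag{15}
$$

The matrix determinant lemma gives

$$
\chi_1-\chi_2=wF_b. \tag{16}
$$

By (7), (15) and (16), the two spectra are disjoint. It follows that $b^\top\phi\ne0$ for the eigenvectors of $L_2$ as well.

By (15), $u\mapsto F_u$ is an isomorphism onto the polynomials of degree less than $N$. So, for a.e. state $(x,v)$ at $t_1$, the polynomials $F_x,F_v$ are coprime of degree $N-1$, and $F_x$ vanishes at no eigenvalue.

Suppose that $F,H$ have degree less than $N$, and that $(F,H)$ is proportional to $(F_x,F_v)$ at each of the $2N$ eigenvalues. Then $FF_v-HF_x$ has $2N$ roots and degree at most $2N-2$, so it vanishes. Coprimality gives

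$$
(F,H)=\kappa\,(F_x,F_v)\quad\text{for a constant }\kappa. \tag{17}
$$

Now take a candidate with $\tilde L_2=\tilde L_1+\tilde w\tilde b\tilde b^\top$, and apply Lemma 1 to the observed interval. The candidate has the same $\chi_1,\chi_2$. Since $\|\tilde b\|^2=\|b\|^2=2$, comparing traces gives $\tilde w=w$. By (15) and (16), we can choose signs so that $\tilde b^\top\tilde\phi=b^\top\phi$ for all $2N$ eigenvectors.

Define $\tilde F_u$ from the candidate in the same way. With $T_r\phi=\gamma_\lambda\tilde\phi$, (15) gives

$$
\tilde F_{T_ru}(\lambda)=\gamma_\lambda F_u(\lambda)\quad\text{at each eigenvalue }\lambda\text{ of }L_r. \tag{18}
$$

Hence (17) applies to $(\tilde F_{\tilde x},\tilde F_{\tilde v})$, and every $\gamma_\lambda$ equals one constant $\kappa$. By (5), $\kappa^2=1$. Thus $D_1=D_2=I$, and both topologies are exposed.

By (18), $\tilde F_{T_1u}=\kappa F_u=\tilde F_{T_2u}$, so $T_1=T_2=:T$. Extend $T$ by $T\mathbf 1=\mathbf 1$. It is orthogonal, fixes $E_{\mathbb P}$, and conjugates both topologies to those of the candidate. This proves part 2. Also $Tb=\kappa\tilde b$, so $\tilde b^\top\tilde x=\kappa b^\top x$, which proves part 3.

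In Algorithm 1, $\alpha_\lambda=C^\top\phi\,\phi^\top x$ and $\beta_\lambda=C^\top\phi\,\phi^\top v$. By (15) and (17), Step 3 returns a nonzero multiple of $(F_x,F_v)$. Equations (15) and (16) give

$$
C^\top\phi\phi^\top C=\frac{\alpha_\lambda\alpha_\lambda^\top}{(\phi^\top x)^2}=\frac{|(\chi_1\chi_2)'(\lambda)|}{|w|\,F_x(\lambda)^2}\,\alpha_\lambda\alpha_\lambda^\top .
$$

The traces over one spectrum sum to $\operatorname{tr}C^\top C=p(1-1/n)$. This justifies Steps 4 and 5. ∎

## Appendix D: Proof of Theorem 2

Let $\tau$ be the period. For each switching time $t_i\in(t_0,t_0+\tau]$, consider

$$
\det\big[x(t_i),\,x(t_i+\tau),\dots,x(t_i+(N-1)\tau)\big].
$$

It is polynomial in the initial condition and analytic in the dwell times, including at zero dwell times.

Set all dwell times but the first to zero. Choose a complex initial condition with $\phi^\top x(t)=e^{s_\lambda(t-t_0)}$, where $s_\lambda^2+s_\lambda+\lambda=0$. For small $\tau>0$, we obtain a nonzero multiple of a Vandermonde determinant with distinct nodes. So all these determinants are nonzero a.e.

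After $n$ periods, $X_{rs}$ therefore spans $\mathbb H$ for consecutive topologies $r,s$. All $T_r$ in Lemma 1 then equal one operator $T$, and $D=T^\top T$ commutes with every topology. Its eigenspaces are common invariant subspaces, so $D^{-1}-I$ is a combination of the $\Pi_j$. Independence and (5) give $D=I$. Thus $T$ is orthogonal and fixes $C$, which proves part 1.

For part 2, take a combination $S\ne0$ of the $\Pi_j$ with $C^\top SC=0$. Put $D^{-1}=I+\epsilon S$ for small $\epsilon\neq0$. The matrices $D^{-1/2}C$ and $C$ have the same Gram matrix, so $OD^{-1/2}C=C$ for an orthogonal $O$ near $I$. The dense topologies $OL_rO^\top$ and the trajectory $OD^{1/2}x$ give the same record for all time. By (13) and (3), every $G_r$ changes.

Finally, $\mu=1$ means that only scalars commute with all topologies among symmetric operators. This is a maximal-rank condition, so by (F1) one example suffices. Take $L_1$ from Lemma 2 and $L_2=L_1+bb^\top$. A common invariant subspace is invariant under $bb^\top$, so it or its orthogonal complement contains the cyclic vector $b$. Hence it is trivial. ∎

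## Appendix E: Proof of Theorem 3

In each case, we use Lemma 5 to verify the hypothesis of Lemma 6.

### A. Limited Reuse

Fix a model in which $L_r$ has distinct eigenvalues. Let the columns of $X$ be a basis for the span of the vectors $x(t_j),v(t_j)$ at the $q$ switches involving $r$.

The operators $S$ that are diagonal in the eigenbasis of $L_r$ and satisfy $X^\top SX=0$ form a space $\mathcal S$ of dimension at least $N-q(2q+1)\ge h$. So there are $h$ eigenvectors on which the entries of $S\in\mathcal S$ can be prescribed freely. By Lemma 3, some rotation $O$ takes $C$ into their span and makes (10), with $A=OC$, onto from $\mathcal S$.

By (F1), this surjectivity holds for a.e. rotation. So does injectivity of $[OC,X]$, because $p+2q\le N$. By (F2), both properties hold with $C$ itself for a.e. model.

Choose $S\in\mathcal S$ with $C^\top SC=0$ and any desired value of $[C^\top L_rSC]_{m,\mathbb K}$. By (F3), there is a skew-symmetric $\Omega$ with

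$$
\Omega[C,X]=[SC,-SX].
$$

Apply Lemma 5 with $(S_r,\Omega_r)=(S,\Omega)$ and with zero operators for the other topologies. Those topologies do not vary, so they may be appended to $\mathcal F$.

### B. Commuting Topologies

By Lemma 3 and (F1), the map (10) with $A=C$ and $L=L_r$ is onto for a.e. model. Choose $S$ diagonal in the common eigenbasis, with $C^\top SC=0$ and any desired second component. By (F3), choose $\Omega$ with $\Omega C=SC$. Use this same pair for all topologies in Lemma 5. The resulting variation rotates the common eigenbasis, so it stays within the family. This works for every $t_f$.

### C. Sparse Fixed Topology

Call a pair of non-hubs a *missing link*, and let $\mathcal Z$ be the set of missing links not contained in $\mathbb P$. Among symmetric matrices with zero row sums, let $\mathcal L$ consist of those vanishing on all missing links. Let $\mathcal L'\supseteq\mathcal L$ consist of those vanishing on the missing links inside $\mathbb P$. We prove two claims for a.e. $L\in\mathcal L$.

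*Claim 1. The entries of $\Omega L-L\Omega$ on $\mathcal Z$ can be prescribed freely, using skew-symmetric $\Omega$ with $\Omega\mathbf 1=0$ and $\Omega E_{\mathbb P}=0$.*

By (F1), one example suffices. The hubs outside $\mathbb P$ number two more than the non-hubs inside $\mathbb P$. Join each non-hub $a\in\mathbb P$ to its own hub $a'\notin\mathbb P$, with weight one. Join one further hub outside $\mathbb P$ to all non-hubs outside $\mathbb P$, with distinct weights. Set all other weights to zero, which leaves one hub outside $\mathbb P$ isolated.

Suppose that a symmetric $Z$ supported on $\mathcal Z$ is orthogonal to every $\Omega L-L\Omega$. Then $W=LZ-ZL$ is orthogonal to every admissible $\Omega$. So there are numbers $\nu_i$ with $W_{ij}=\nu_i-\nu_j$ for $i,j\notin\mathbb P$. The column of $W$ at the isolated hub is zero, so all these entries vanish. For non-hubs $i,j\notin\mathbb P$ and $a\in\mathbb P$,

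$$
W_{ij}=(L_{ii}-L_{jj})Z_{ij},\qquad W_{ia'}=Z_{ia}.
$$

Hence $Z=0$, which proves the claim.

*Claim 2. The map $S\mapsto(C^\top SC,\,C^\top LSC)$ takes the polynomials in $L$ onto all pairs of symmetric matrices.*

This property is invariant under rotations of $\mathbb H$ that fix $C$. These rotations preserve $\mathcal L'$. By Claim 1 and the submersion theorem, the rotated copies of $\mathcal L$ cover an open subset of $\mathcal L'$. By (F1), applied first in $\mathcal L'$ and then in $\mathcal L$, one example in $\mathcal L'$ suffices.

We prescribe the vectors $\zeta=C^\top\phi$ and the eigenvalues. Take two copies of the list $\epsilon e_i$, $\epsilon(e_i+e_j)$, $i<j$, with eigenvalues $1,\dots,p(p+1)$. For small $\epsilon$, the matrix $C^\top C-\sum\zeta\zeta^\top$ is positive definite. Diagonalize it simultaneously with $-\sum\lambda\zeta\zeta^\top$ by congruence. This gives $p$ further vectors, with eigenvalues $O(\epsilon^2)$, that complete the two sums to $C^\top C$ and $0$.

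Pad with zero vectors and zero eigenvalues, which is possible because $N\ge p(p+2)$. Then $C^\top LC=0$, so $L\in\mathcal L'$. The first $p(p+1)$ eigenvalues are simple, and their two copies of each $\zeta$ give surjectivity.

To finish, use Claim 2 to choose $S$ with $C^\top SC=0$ such that $C^\top LSC$ vanishes on the missing links inside $\mathbb P$. Its entries on $\{m\}\times\mathbb K$ remain free, because $m$ is a hub. Choose $\Omega$ with $\Omega C=SC$. By Claim 1, add a skew-symmetric operator annihilating $C$ so that $\delta L$ vanishes on $\mathcal Z$. Then $\delta L\in\mathcal L$, and Lemmas 5 and 6 apply. ∎

## Appendix F: Proof of Theorem 4

Topology 1 is active on $[t_j,t_{j+1})$ for even $j$, and topology 2 for odd $j$. Put $X=X_{12}$. For $S_r$ polynomial in $L_r$, define

$$
\mathcal J(S_1,S_2)=\big(C^\top S_1C,\ C^\top S_2C,\ X^\top(S_1-S_2)X\big).
$$

We bound the generic rank of this map by evaluating it on special models.

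### A. Resonant Models

Let $R_1,R_2$ be orthogonal involutions of $\mathbb H$, each with a chosen orthonormal eigenbasis. Define $L_r$ in the basis for $R_r$, with eigenvalues $\frac14+(\pi\nu/\tau_r)^2$. Here the $\nu$ are distinct positive integers, even where $R_r=1$ and odd where $R_r=-1$. One dwell interval then maps

$$
(x,v)\mapsto e^{-\tau_r/2}(R_rx,R_rv).
$$

Let $U_j$ be two-column blocks whose columns are jointly orthonormal. For $j$ in a range specified below, let $R_1$ exchange $U_j$ and $U_{j+1}$ when $j$ is even, and let $R_2$ do so when $j$ is odd. Choose the initial condition so that $[x(t_1),v(t_1)]=U_1$. Then $[x(t_j),v(t_j)]$ is a positive multiple of $U_j$. These multiples do not affect ranks, and we omit them.

Let $\mathbb F_r^\pm$ be spanned by the columns of $U_j\pm U_{j+1}$ over the pairs exchanged by $R_r$. Thus $R_r=\pm1$ on $\mathbb F_r^\pm$. In both constructions, $\mathbb H=\mathbb H_X\oplus\mathbb H_C$ is an orthogonal decomposition, the $U_j$ lie in $\mathbb H_X$, and $R_1=R_2=I$ on $\mathbb H_C$.

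### B. Security

For $q=0$, use Theorem 3. Let $q\ge1$, and take $\dim\mathbb H_X=(q+2)(q+3)$. By (8) and $k<p$, we have $\dim\mathbb H_C\ge h$. Place $C$ in $\mathbb H_C$, and use there the basis from part 2 of Lemma 3.

Use blocks $U_0,\dots,U_{q+1}$, with exchanges for $0\le j\le q$. Each $\mathbb F_r^\pm$ has dimension at most $q+2$. Extend $R_r$ so that its two eigenspaces in $\mathbb H_X$ have equal dimension. By part 1 of Lemma 3, choose their bases so that diagonal operators realize every quadratic form on $\mathbb F_r^\pm$.

We show that $X^\top(S_1-S_2)X$ takes every symmetric value. Suppose that a symmetric $B$, with $2\times2$ blocks $B_{ij}$, is orthogonal to all its values. Then the quadratic form of $B$ vanishes on each $X^\top\mathbb F_r^\pm$. Set $B_{ij}=0$ if an index is $0$ or $q+1$. Polarization, with both signs, gives

$$
B_{i+1,j+1}=-B_{ij},\qquad B_{i+1,j}=-B_{i,j+1}
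$$

for $0\le i,j\le q$ of equal parity. The first identity moves any block with even index sum to the zero boundary, and the second does so for odd index sum. Hence $B=0$.

The entries of $S_r$ on $\mathbb H_X$ and on $\mathbb H_C$ are independent. So the map

$$
(S_1,S_2)\mapsto\Big(\mathcal J(S_1,S_2),\ [C^\top L_1S_1C]_{m,\mathbb K},\ [C^\top L_2S_2C]_{m,\mathbb K}\Big)
$$

is onto for this model, and $[C,X]$ is injective. By (F1) and (F2), both properties hold for a.e. model.

For such a model, choose $(S_1,S_2)\in\ker\mathcal J$ with any desired last two components. By (F3), find skew-symmetric operators with

$$
\Omega_1C=S_1C,\qquad\Omega_2[C,X]=[S_2C,\ (S_1+\Omega_1-S_2)X].
$$

The second equation is solvable because $[C,X]^\top$ times its right-hand side is the skew-symmetric matrix

$$
\begin{bmatrix}0&-C^\top S_2X\\ X^\top S_2C&X^\top\Omega_1X\end{bmatrix}.
$$

Lemmas 5 and 6 now prove part 1.

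### C. Exposure

If $q\le4$, then (9) and $n\ge11$ imply $p\ge6$ and $p(p+1)/2\ge N$. By Lemma 3 and (F1), $S\mapsto C^\top SC$ is injective on polynomials in $L_r$ for a.e. model. So (5) gives $D_r=I$.

Assume now that $q\ge5$. Let $C_j$ consist of the first $j$ columns of $C$, and let $\mathcal J_j$ be $\mathcal J$ with $C_j$ in place of $C$.

*Step 1: $\dim\ker\mathcal J_{p-2}\le1$ for a.e. model.* Take

$$
d=\dim\mathbb H_X=\min\{N,(q-1)(q-2)\}\ge10.
$$

By (9), $\dim\mathbb H_C\le(p-1)(p-2)/2$. Place the first $\min\{p-2,\dim\mathbb H_C\}$ columns of $C$ in $\mathbb H_C$. By Lemma 3, choose a basis there so that $C_{p-2}^\top S_rC_{p-2}=0$ forces $S_r=0$ on $\mathbb H_C$.

Let $\ell\ge5$ be the least odd integer with $d\le\ell(\ell-1)+2$. Then $\ell\le q$. Also $d\ge2\ell$: this is clear for $\ell=5$, and follows from minimality for $\ell\geq7$.

Use blocks $U_1,\dots,U_\ell$, with exchanges for $1\le j<\ell$. Let $R_1$ fix $U_1$, and take the two columns of $U_1$ as eigenvectors of $L_1$. Let $R_2$ fix $U_\ell$, and take the normalized sum and difference of its columns as eigenvectors of $L_2$.

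For each $r$, split the other $d-2$ dimensions of $\mathbb H_X$ into a $+1$ and a $-1$ eigenspace. They contain $\mathbb F_r^+$ and $\mathbb F_r^-$, respectively, and each has dimension at most $\ell(\ell-1)/2$. Since $\dim\mathbb F_r^\pm=\ell-1$, Lemma 3 gives bases in which a diagonal operator is determined by its quadratic form on $\mathbb F_r^\pm$.

Let $(S_1,S_2)\in\ker\mathcal J_{p-2}$, and put $B_{ij}=U_i^\top S_1U_j=U_i^\top S_2U_j$. Since $S_r$ commutes with $R_r$,

$$
B_{i+1,j+1}=B_{ij},\qquad B_{i+1,j}=B_{i,j+1}
$$

for $1\le i,j<\ell$ of equal parity. The choice of eigenvectors gives $B_{1j}=0$ for $j>1$ and $B_{i\ell}=0$ for $i<\ell$. The two identities move every block above the diagonal to one of these. So all off-diagonal blocks vanish.

The diagonal blocks are all equal. The block $B_{11}$ is diagonal, and $B_{\ell\ell}$ has equal diagonal entries. Hence $B=\kappa I$ for a scalar $\kappa$. By the choice of bases, $S_1=S_2=\kappa I$ on $\mathbb H_X$, and both vanish on $\mathbb H_C$. Step 1 follows from (F1) and (F2).

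*Step 2: $\mathcal J_{p-1}$ is injective for a.e. model.* If $S\neq0$ is symmetric, then

$$
(OC_{j+1})^\top S\,(OC_{j+1})\ne0\quad\text{for a.e. rotation }O\text{ fixing }C_j. \tag{19}
$$

Otherwise, by (F1), the quadratic form of $S$ would vanish on the range of every $OC_{j+1}$, and these ranges cover $\mathbb H$. If $\ker\mathcal J_{p-2}\neq0$, apply (19), with $j=p-2$, to a nonzero component of its generator. Step 2 follows from (F2).

*Step 3: Global uniqueness.* First use only the record of the first $p-1$ agents. Up to signs, $\mathcal J_{p-1}$ is the derivative of the equations (5) and (6) at $(D_1,D_2)=(I,I)$. By Step 2, this solution is isolated for a.e. model.

Let $\mathcal G(\theta)$ list the matrices $C_{p-1}^\top L_r^jC_{p-1}$ for $r=1,2$ and $j<N$. By (13), candidates near the true model have $(D_1,D_2)$ near $(I,I)$, and hence equal to it. So Lemma 4 applies. For a.e. model, only countably many pairs $(D_1,D_2)$ arise from candidates for this smaller record.

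A candidate for the full record yields one of these pairs and must also satisfy $C^\top(D_r^{-1}-I)C=0$. Rotations fixing $C_{p-1}$, applied to $C$, leave the countable set unchanged. By (19) with $j=p-1$, a.e. such rotation excludes every pair other than $(I,I)$. By (F2), for a.e. model every candidate has $D_1=D_2=I$. Lemma 1 gives part 2. ∎

## Appendix G: Proof of Proposition 2

*1) Without switching.* The coordinates in the proof of Lemma 6 give $k$ models in $\mathcal U$ with the same attack-free record and independent rows $[L]_{m,\mathbb K}$. Take a policy that never raises an alarm, and let $g$ be its signal on the first model with zero error. Put $u=\partial\mathcal I^2g$ and $M(t)=\sup_{[t_0,t]}\|u\|$.

Apply this same $g$ to all $k$ models. By (12) and Grönwall's inequality, $M(t)$ is at most $c_1$ times the largest velocity deviation of agent $m$ up to time $t$. The term $j=0$ of (11) is common to all models, so their records differ by at most $c_2M(t)$.

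As long as $c_2M(t)\le\eta$, the observed record is admissible for all $k$ models. The policy then applies the same $g$ to each and raises no alarm, so $M(t)\le c_1\varepsilon$. If $\eta>c_1c_2\varepsilon$, continuity gives $M(t_f)\le c_1\varepsilon$.

The transfer function from $g$ to $\ddot u$ is $s/(s+1)^2$, so $\ddot u$ is bounded. Landau's inequality gives $\dot u=O(\sqrt\varepsilon)$. Since $\mathcal Ig=\dot u+u$, the deviation (11) is $O(\sqrt\varepsilon)$.

*2) With the switch.* Let $\mathcal G(\theta)$ list the coefficients of $\omega$ and $\omega G_2$, with $\omega$ as in (14) for $r=2$. The conditions used in Theorem 1 are open, so on a small ball $\mathcal G$ is constant on the fibers of $\mathcal F$. By the constant rank theorem, near a.e. center $\mathcal G$ is a Lipschitz function of $\mathcal F$.

Fix $t'\in(t_1,t_f-\Delta)$. Differences of records satisfy monic linear differential equations whose coefficients lie in a compact set. Hence differences of $\mathcal F$ are bounded by a constant times the supremum of the record difference on $[t_0,t']$. So every model in $\mathcal U$ consistent with the corrupted record has $\mathcal G$ within $O(\eta)$ of the true value.

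The attacker picks one such model and computes (14), with a fixed $\varphi$ supported in $(t'+\Delta,t_f)$ and with coefficients of $u$ of unit norm. The true output deviation is then $O(\eta)$. These signals lie in a compact family that excludes zero. So their amplitudes are bounded above and their peak deviations are bounded below, uniformly on $\mathcal U$. Scaling by a small constant times $\min\{1,\varepsilon/\eta\}$ proves the claim. ∎
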